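\documentclass[12pt]{article}
\usepackage[top=1in, bottom=1in, left=1.15in, right=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\var}{var}

\title{\LARGE\bf Which Propensity Score Models Permit Root-$n$ Inference for Unit Nonresponse?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propensity score adjustment for nonresponse needs a model for the response probability only. We ask which response models suffice for root-$n$ estimation of the mean of a bounded outcome when nothing is assumed about the covariate distribution or the outcome regression. Data are missing at random with response probability $G\{h(X)\}$, bounded away from zero and one, where $G$ is a known smooth link and $h$ lies in a given class. Let $S_n$ be the supremum of $\gamma d$ over all sets of $d\le n$ points that the class shatters with margin $\gamma$. For every class, the minimax error is at least $n^{-1/2}+S_n/n$, up to a power of $\log n$ in the second term. For every convex class, which may change with $n$, this bound is attained up to such a power. For every fixed class, convex or not, whose shattering dimension grows like $\gamma^{-q}$, the minimax exponent is $\min(1/2,1/q)$. For nonconvex classes that change with $n$, the upper bound holds with $(S_n/n)^{2/3}$ in place of $S_n/n$, and the power $2/3$ cannot be improved. The upper bounds are attained by an augmented propensity score estimator with a new imputation rule, which is not claimed to be computationally efficient. Its Wald interval is uniformly valid when the second term of the upper bound is $o(n^{-1/2})$ and the outcome variance is bounded away from zero.
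\end{abstract}

\newpage
\section{Introduction}\label{sec:intro}

Sample surveys and clinical studies routinely correct for nonresponse by weighting each respondent with the inverse of an estimated response probability \citep{Rosenbaum1987,RRZ1994,KimKim2007}. The appeal of the method is that the analyst models the act of responding and leaves the study variable alone. Two extreme cases were settled by \citet{RobinsRitov1997}. If the response probability is known, a mean can be estimated at the root-$n$ rate however complicated the outcome regression is. If both functions are unrestricted, no estimator is uniformly consistent. Every response model used in practice lies between these cases.

\citet{SangGohKim2018} pursue this aim for a sparse response model with many candidate covariates. They use a spike-and-slab prior, specify no model for the covariates or the outcome, and keep the number of active covariates bounded. Later work treats particular response models one at a time. \citet{WangShah2024} obtain root-$n$ inference with an arbitrary outcome regression for a logistic model with $s=o(\sqrt n/\log p)$ active covariates out of $p$, and \citet{LiuWangWang2023} give a doubly robust version. \citet{Su2023} reach about $n^{2/3}$ covariates in a dense logistic model. These results place conditions on the covariate distribution. Lower bounds are known for H\"older models \citep{Robins2009} and for discrete covariates \citep{Zeng2024}.

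Less is known about a general response model. The usual product-rate condition \citep{Chernozhukov2018} needs a consistent outcome regression. The structure-agnostic lower bounds of \citet{BKW2023} concern an entire neighborhood of a pilot estimate, not a given model. \citet{Cai2025} use shattering dimensions to bound sample sizes from above. To our knowledge, no criterion is available that takes an arbitrary response model and says whether root-$n$ inference is possible.

This paper gives such a criterion, up to logarithmic factors, for all convex models and all fixed models. We assume a bounded outcome, missingness at random, a known smooth link, and response probabilities bounded away from zero and one. The covariate distribution and the outcome regression are unrestricted. Let $S_n$ be the largest total margin $\gamma d$ with which the model shatters $d\le n$ points. Omitting powers of $\log n$, the minimax error $R_n$ behaves as follows.
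\begin{itemize}
\item[1.] For every model, $R_n\gtrsim n^{-1/2}+S_n/n$ (Theorem \ref{thm:lower}).
\item[2.] For every model whose index functions form a convex set, $R_n\asymp n^{-1/2}+S_n/n$, with constants that depend only on the link (Corollary \ref{cor:convex}). This covers cases of root-$n$ inference in which the response probability can be learned only at a rate close to $n^{-1/6}$.
\item[3.] For every model that does not change with $n$, the minimax exponent is $\min(1/2,1/q)$, where $q$ is the growth exponent of the shattering dimension (Corollary \ref{cor:fixed}).
\item[4.] For every model, $R_n\lesssim n^{-1/2}+(S_n/n)^{2/3}$, and a variable selection model attains this bound (Theorems \ref{thm:upper} and \ref{thm:gap}).
\end{itemize}
The sparse model of \citet{SangGohKim2018} is not convex, but our upper and lower bounds match for it too, again up to powers of $\log n$.

The estimator is an augmented propensity score estimator whose imputed values are chosen to cancel the error in the estimated propensity, and not to predict the outcome. That idea is due to \citet{WangShah2024}. It mirrors the balancing of an outcome model in \citet{AIW2018} and \citet{HirshbergWager2021}. Our main addition is a way to carry balance achieved among the respondents over to the population without paying the squared error of the propensity estimate. We insert the new covariate value into the balancing problem and read off the value assigned to it. The analysis uses algorithmic stability \citep{BousquetElisseeff2002,FeldmanVondrak2018}. The lower bound combines the counting argument of \citet{Alon1997}, run on a very fine grid, with moment matching in the manner of \citet{WuYang2016} and \citet{Zeng2024}.

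Section \ref{sec:setup} gives the setup and Section \ref{sec:method} the estimator. Section \ref{sec:asymp} states its risk bound and normal limit, and Section \ref{sec:optimal} the lower bounds and the resulting criteria. Section \ref{sec:examples} works out examples and Section \ref{sec:discussion} discusses limitations. The theorems are proved in the appendices.

\section{Setup}\label{sec:setup}

Let $(X_i,Y_i,\delta_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,\delta)$. The covariate $X$ takes values in an arbitrary measurable space $\cX$, and $\delta$ is the response indicator. We observe $(X_i,\delta_i,\delta_iY_i)$ and wish to estimate $\theta=E(Y)$. The following conditions are in force throughout.
\begin{itemize}
\item[]\textbf{(A1)} $|Y|\le1$, and $\Pr(\delta=1\mid X,Y)=\pi(X)=G\{h(X)\}$ for some $h\in\cH$.
\item[]\textbf{(A2)} The link $G:[-1,1]\to(0,1)$ is known and twice continuously differentiable, with $G'>0$.
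\item[]\textbf{(A3)} $\cH$ is a known nonempty class of measurable functions $\cX\to[-1,1]$. It has a countable subset $\cH_0$ such that every member of $\cH$ is the pointwise limit of a sequence in $\cH_0$.
\end{itemize}
Any other fixed bound on the index is absorbed into $G$, so logistic and probit models are included. An affine $G$ gives an arbitrary class of response probabilities bounded away from zero and one. The subset $\cH_0$ serves only to secure measurability. Both $\cX$ and $\cH$ may depend on $n$. Put $\pi_0=G(-1)$ and $\mu(x)=E(Y\mid X=x)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $G$, and $n$ exceeds a constant depending only on $G$.

Let $\cP(\cH)$ be the set of all laws satisfying (A1). The minimax error is
\[
R_n(\cH)=\inf_{\tilde\theta}\sup_{P\in\cP(\cH)}E_P|\tilde\theta-\theta|.
\]

Following \citet{KearnsSchapire1994}, say that $\cH$ shatters $x_1,\ldots,x_d$ with margin $\gamma$ if there are levels $r_1,\ldots,r_d$ such that, for each $\sigma\in\{-1,1\}^d$, some $h\in\cH$ satisfies $\sigma_j\{h(x_j)-r_j\}\ge\gamma$ for all $j$. Let $d(\gamma)$ be the supremum of such $d$, and $d_n(\gamma)=\min\{n,d(\gamma)\}$. Define
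\[
S_n=\sup_{0<\gamma\le1}\gamma\, d_n(\gamma),\qquad
U_n=\sup_{0<\gamma\le1}\min\left[d_n(\gamma),\ \gamma\{n\,d_n(\gamma)\}^{1/2}\right].
\]
Since $d_n\le n$ and $\min(a,b)\le a^{1/3}b^{2/3}$,
\begin{equation}\label{eq:SU}
S_n/n\le U_n/n\le (S_n/n)^{2/3}.
\end{equation}
The estimator uses two quantities determined by the class. The first is
\[
B_n=\begin{cases}(1+S_n)\log^6n&\text{if $\cH$ is convex},\\ (1+U_n)\log^6n&\text{otherwise}.\end{cases}
\]
The second is $\eta(\gamma)=C_0\{1+d_n(\gamma/4)\}\log^2n$, where $C_0\ge1$ is the absolute constant of Lemma \ref{lem:box}.

\section{Propensity Score Estimation with Balanced Imputation}\label{sec:method}

Split the sample into parts $I_0$ and $I_1$ of size $\lfloor n/4\rfloor$ each and a remainder $I_2$ of size $n_2$. From $I_0$ and $I_1$ we construct a propensity estimate $\hat\pi=G(\hat h)$ and an imputation function $\hat m$. The estimator has the usual augmented form
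\begin{equation}\label{eq:aipw}
\hat\theta=\frac1{n_2}\sum_{i\in I_2}\left[\hat m(X_i)+\frac{\delta_i}{\hat\pi(X_i)}\{Y_i-\hat m(X_i)\}\right].
\end{equation}
Let $P_1$ be the law of $X$ among respondents, $F=\pi_0/G$, and $g=F(h)-F(\hat h)$. Note that $|g|\le1$. The bias of $\hat\theta$ given $I_0$ and $I_1$ is
\begin{equation}\label{eq:bias}
b=\frac{\Pr(\delta=1)}{\pi_0}\int(\hat m-\mu)\,g\,dP_1.
\end{equation}
We cannot make $\hat m$ close to $\mu$, which is arbitrary. We instead make $\hat m-\mu$ nearly orthogonal to $g$, in three steps.

\medskip\noindent\textit{Step 1 (Pilot step).} Let $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. For each $\gamma\in\Gamma$, choose greedily from $\cH_0$ a maximal set of functions that are pairwise more than $\gamma$ apart in the maximum norm over $\{X_i:i\in I_0\}$. For each ordered pair $(a,a')$ in this set, form $T=\{i\in I_0:a(X_i)-a'(X_i)>3\gamma\}$. Let $\cC$ consist of all $h'\in\cH_0$ for which
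\begin{equation}\label{eq:pilot}
\Big|\sum_{i\in T}[\delta_i-G\{h'(X_i)\}]\Big|\le\{2|T|\,\eta(\gamma)\}^{1/2}
\end{equation}
for every such $\gamma$ and $T$. Let $\hat h$ be the first member of $\cC$, and let
\[
\cD=\{F(h')-F(\hat h):h'\in\cC\}
\]
be the set of candidates for $g$. If $\cC$ is empty, replace it by the first member of $\cH_0$. The sets $T$ are versions with a margin of the comparison sets of \citet{Yatracos1985}. \citet{Amortila2024} use a related restriction to regions of disagreement.

\medskip\noindent\textit{Step 2 (Balancing step).} Put $k=\lfloor\pi_0|I_1|/6\rfloor$. Denote the first $k$ respondents in $I_1$ by $(X_i',Y_i')$, $i\le k$, and the covariates of the next $2k$ respondents by $Z_1,\ldots,Z_{2k}$. If there are too few respondents, set $\hat m=0$. For a list $z=(z_1,\ldots,z_r)$ of covariate values, let $m(z)=(m_1(z),\ldots,m_r(z))$ minimize
\begin{equation}\label{eq:program}
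\sum_{j=1}^rm_j^2+\frac n{B_n}\sup_{f\in\cD}\Big|\sum_{j=1}^rm_jf(z_j)-\sum_{i=1}^kY_i'f(X_i')\Big|
\end{equation}
over $[-12,12]^r$, and let $V(z)$ be the minimum value. The objective is strongly convex, so the minimizer is unique. It assigns artificial outcomes to the points $z_j$ that mimic the observed outcomes in every direction of $\cD$.

\medskip\noindent\textit{Step 3 (Insertion step).} To impute at a new point $x$, put $x$ in the place of $Z_j$, solve (\ref{eq:program}), and record the value assigned to $x$. Then combine over the position and the length of the list:
\begin{equation}\label{eq:mhat}
\hat m(x)=\frac1{k^2}\sum_{r=k+1}^{2k}\sum_{j=1}^r m_j(Z_1,\ldots,Z_{j-1},x,Z_{j+1},\ldots,Z_r).
\end{equation}
Thus $|\hat m|\le24$.

\medskip
Step 3 exploits the exchangeability of a new respondent with the $Z_j$. The average over $r$ supplies the stability that this argument needs. Adding a point to the list can only decrease $V$, and the decrease bounds the squared change in the solution. The decreases telescope, so the solution is stable for a typical $r$, whatever the class and the covariate distribution.

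\section{Asymptotic properties}\label{sec:asymp}

The first result is a finite-sample bound.

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), for every $P\in\cP(\cH)$,
\[
E|b|\le C\left(\frac{B_n}n+\frac{B_n^{1/3}}{n^{2/3}}\right)
\qquad\text{and}\qquad
E|\hat\theta-\theta|\le C\left(\frac1{\sqrt n}+\frac{B_n}n\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:upper}. The bound for general classes has a familiar form. If $d(\gamma)\asymp\gamma^{-q}$ with $q<2$, then $U_n/n\asymp n^{-2/(2+q)}$ is the squared rate for estimating $\pi$, so $U_n\ll\sqrt n$ is the customary $n^{-1/4}$ requirement, placed on the propensity alone. The bound for convex classes goes further. It replaces $U_n/n$ by $S_n/n$, which can be as small as the cube of the estimation rate.

Let $\hat\sigma^2$ be the sample variance of the summands in (\ref{eq:aipw}).

\begin{theorem}\label{thm:clt}
Assume (A1)--(A3) and $B_n=o(\sqrt n)$, and fix $v>0$. Then
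\[
\sqrt{n_2}\,(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}\mathrm N(0,1),
\]
uniformly over $P\in\cP(\cH)$ with $\var(Y)\ge v$.
\end{theorem}

This is also proved in Appendix \ref{app:upper}. It needs neither consistent model selection nor a limit for $\hat m$.

\begin{remark}
\citet{SangGohKim2018} form a posterior for $\theta$ by treating the normal approximation to an estimating function as a likelihood. Applying this to (\ref{eq:aipw}) with a flat prior gives $\mathrm N(\hat\theta,\hat\sigma^2/n_2)$. Under the conditions of Theorem \ref{thm:clt}, its equal-tailed credible intervals have uniformly correct asymptotic coverage.
\end{remark}

\section{Optimality}\label{sec:optimal}

Shattering is an obstacle for every procedure and every response model.

\begin{theorem}\label{thm:lower}
Under (A1)--(A3), for every class $\cH$,
\[
R_n(\cH)\ge c\left(\frac1{\sqrt n}+\frac{S_n}{n\log^4n}\right).
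\]
The same bound holds for the largest expected length of any interval whose coverage is at least $0.9$ throughout $\cP(\cH)$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. It has to overcome two difficulties. Shattering specifies only inequalities, so the exact value of $h$ at one point could reveal its values elsewhere. Also, a covariate value that is sampled twice reveals the association between response and outcome. The first difficulty is removed by Lemma \ref{lem:box} and the second by randomizing the covariate masses.

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:convex}
Under (A1)--(A3), if $\cH$ is convex, then
\[
c\left(\frac1{\sqrt n}+\frac{S_n}{n\log^4n}\right)\le R_n(\cH)\le C\left(\frac1{\sqrt n}+\frac{S_n\log^6n}{n}\right).
\]
In particular, Theorem \ref{thm:clt} applies if $S_n=o(\sqrt n/\log^6n)$, and no estimator has maximum risk $O(n^{-1/2})$ if $S_n/(\sqrt n\log^4n)\to\infty$.
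\end{corollary}

When the model does not change with $n$, convexity is not needed to identify the exponent.

\begin{corollary}\label{cor:fixed}
Under (A1)--(A3), let $\cH$ be fixed, and put
\[
q=\limsup_{\gamma\to0}\frac{\log\{1+d(\gamma)\}}{\log(1/\gamma)}\in[0,\infty].
\]
Then $\sup\{a\ge0:R_n(\cH)=O(n^{-a})\}=\min(1/2,1/q)$. If $q<2$, then $R_n(\cH)\asymp n^{-1/2}$ and Theorem \ref{thm:clt} applies.
\end{corollary}

For nonconvex classes that change with $n$, the gap in (\ref{eq:SU}) is real. It already appears when a single weak covariate must be selected from many.

\begin{theorem}\label{thm:gap}
There are constants $c_0\in(0,1]$ and $D_0$, depending only on $G$, with the following property. For an integer $D_0\le D\le n$, let $p=2^D$, $\gamma_0=c_0(D/n)^{1/2}$, $\cX=\{-1,1\}^p$ and $\cH=\{x\mapsto\gamma_0x_j:j\le p\}$. Then $S_n=\gamma_0D$ and $R_n(\cH)\ge c(S_n/n)^{2/3}$.
\end{theorem}

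Corollary \ref{cor:fixed} and Theorem \ref{thm:gap} are proved in Appendix \ref{app:rest}.

\begin{remark}
The convex class of all functions $\{1,\ldots,D\}\to[-\gamma_0,\gamma_0]$ has the same function $d(\gamma)$ as the class in Theorem \ref{thm:gap}. With $D\asymp n^{3/5}$, the convex class permits root-$n$ inference, whereas the other has risk at least $cn^{-2/5}$. No criterion based on $d(\gamma)$ alone can therefore cover all nonconvex sequences of models.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Sparse linear index}

Let $\pi(x)=G(x^\T\phi)$, where $\phi\in\mathbb R^p$ has at most $s$ nonzero entries and $|X^\T\phi|\le1$ almost surely. Put $D=\min\{n,s\log(ep/s)\}$.

For the upper bound, take for $\cH$ the sparse linear functions truncated to $[-1,1]$. For a given support, $d\ge s$ hyperplanes cut the coefficient space into at most $(ed/s)^s$ cells. Shattering $d$ points thus requires $2^d\le(ep/s)^s(ed/s)^s$, and so $U_n\le CD$.

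For the lower bound, divide the coordinates into $s$ blocks of size $\lfloor p/s\rfloor$. Within a block, the functions $\pm x_j$ shatter $1+\lfloor\log_2\lfloor p/s\rfloor\rfloor$ suitable sign vectors supported on that block, with margin one. Use one such function per block, and restrict $\cX$ to these vectors. This gives a submodel with $S_n\ge cD$.

The minimax error therefore lies between
\[
c\left(n^{-1/2}+\frac{D}{n\log^4n}\right)\quad\text{and}\quad C\left(n^{-1/2}+\frac{D\log^6n}{n}\right).
\]
Up to powers of $\log n$, the sparsity condition of \citet{WangShah2024} remains sufficient without any moment or eigenvalue condition on $X$, and in that generality it is necessary.

\subsection{Sparse nonparametric index}

Let $\cX=[0,1]^p$. Suppose that $h$ depends on $p_1$ unknown coordinates and lies in a unit H\"older ball of smoothness $\alpha$. Here $p_1$ and $\alpha$ are fixed, and constants may depend on them. The entropy bound of \citet{KolmogorovTikhomirov1961} gives $d(\gamma)\le C(\log p+\gamma^{-q})$ with $q=p_1/\alpha$. If $q<2$, then $U_n\le C\{\log p+n^{q/(2+q)}\}$.

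Theorem \ref{thm:clt} thus applies when $\alpha>p_1/2$ and $\log p=o(\sqrt n/\log^6n)$, although the outcome may depend arbitrarily on all $p$ covariates. Conversely, disjoint bumps give $d(\gamma)\ge c\gamma^{-q}$ for small $\gamma$, and multiples of the coordinate functions shatter $\lfloor\log_2p\rfloor$ points with a constant margin. So the root-$n$ rate is unattainable if $\alpha<p_1/2$ or if $\log p/(\sqrt n\log^4n)\to\infty$.

\subsection{Two convex models}

Let $\cH$ consist of the linear functions on a set $\cX\subset\mathbb R^p$ that are bounded by $\rho\le1$ in absolute value, with $p\le n$. Then $S_n\le\rho p$, with equality when $\cX$ is the standard basis. Apart from logarithms, the cost of $p$ covariates is at most $\rho p/n$, and this is sharp for that $\cX$. It decreases as the dependence of response on the covariates weakens.

Next let $\cH$ consist of the functions $[0,1]\to[-1,1]$ with Lipschitz constant $\rho\in[1,n]$. Points shattered with margin $\gamma$ are at least $2\gamma/\rho$ apart, and $1+\lfloor\rho/2\rfloor$ points can be shattered with margin one. Hence $S_n\asymp\rho$, and root-$n$ inference is possible for $\rho$ up to nearly $\sqrt n$. At that point the classical rate $(\rho/n)^{1/3}$ for estimating $\pi$ is about $n^{-1/6}$.

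\section{Discussion}\label{sec:discussion}

For convex response models and for fixed ones, the shattering dimension determines how well a mean can be estimated from a response model alone, up to logarithmic factors in the first case and at the level of exponents in the second. The risk bounds also hold for an average treatment effect under unconfoundedness. For the upper bound, treat the two arms separately. For the lower bound, set one potential outcome to zero.

The results have limits. The logarithmic powers have not been optimized, and we do not claim that the asymptotic variance is efficient. The estimator searches over the response model and need not be computable in polynomial time. The lower bound uses covariate distributions with finite support, so assumptions on the covariates can permit larger models, as in \citet{Su2023}. Finally, Theorem \ref{thm:gap} shows that a complete description of nonconvex models that change with $n$ requires a different measure of complexity. We leave that question open.

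\clearpage
\appendix
\noindent{\LARGE\bf Appendices}

\bigskip
Write $\ell=\log n$. For a bounded set $A\subset\mathbb R^N$, let $\Ent(A,\gamma)$ be the logarithm of the least number of maximum-norm balls of radius $\gamma$ that cover $A$. Let $\aco(A)$ be the convex hull of $A\cup(-A)$, and let $\Rad(A)=E\sup_{a\in A}|\sum_i\epsilon_ia_i|$, where the $\epsilon_i$ are independent uniform signs.

\section{Two lemmas}\label{app:lemmas}

The first lemma is the counting argument of \citet{Alon1997}. We include the proof because we need its conclusion with nearly exact values in place of inequalities.

\begin{lemma}\label{lem:box}
Let $n\ge4$, $N\le n$ and $\gamma\ge n^{-2}$. Let $A\subset[-n,n]^N$ be a nonempty finite set whose elements are pairwise at least $\gamma$ apart in the maximum norm. There are a set $J\subset\{1,\ldots,N\}$ and numbers $u_j^{\pm}$, $j\in J$, such that
\[
\log|A|\le C_0\ell^2(1+|J|),\qquad u_j^+-u_j^-\ge\gamma-n^{-3},
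\]
and for every sign vector $\sigma$ on $J$ some $a\in A$ has $|a_j-u_j^{\sigma_j}|\le n^{-3}/2$ for all $j\in J$. In particular, $A$ shatters $J$ with margin $\gamma/4$. If $A\subset[-1,1]^N$, then $u_j^\pm\in[-1,1]$.
\end{lemma}

\begin{proof}
Round all coordinates to the grid $n^{-3}\mathbb Z$. Consider triples $(j,u^-,u^+)$ of a coordinate and two grid values in $[-n,n]$ with $u^+-u^-\ge\gamma-n^{-3}$. There are at most $Q=n^{10}$ triples. Any two rounded vectors take the two values of some triple at its coordinate. Call a set of triples with distinct coordinates a frame. A family of rounded vectors realizes a frame if every choice of one value from each triple occurs exactly in the family.

We claim that a family of at least $(2Q)^r$ rounded vectors realizes at least $2^r$ frames. For $r=0$, it realizes the empty frame. For $r\ge1$, form $Q(2Q)^{r-1}$ disjoint pairs. At least $(2Q)^{r-1}$ of them share a triple $(j,u^-,u^+)$. This gives two subfamilies of that size, equal to $u^-$ and to $u^+$ at coordinate $j$. By induction each realizes at least $2^{r-1}$ frames, none of which involves $j$. A frame realized by either subfamily is realized by the whole family. A frame realized by both is realized by the whole family also after the triple is added to it. This proves the claim.

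Take $r$ with $(2Q)^r\le|A|<(2Q)^{r+1}$, and let $J$ be the coordinate set of a largest realized frame. At most $(Q+1)^{|J|}$ frames have size $|J|$ or less. Hence $r\le|J|\log_2(Q+1)$, which gives the bound on $\log|A|$. The margin about the midpoints is at least $\gamma/2-n^{-3}\ge\gamma/4$.
\end{proof}

We record two consequences for $n^{-2}\le\gamma\le1$. First, on any $N\le n$ points, a $\gamma$-separated subset of $\cH$ has at most $\exp\{\eta(\gamma)\}$ elements. Thus, on those points,
\begin{equation}\label{eq:entH}
\Ent(\cH,\gamma)\le\eta(\gamma)\le CA_n/\gamma,\qquad\text{where }A_n=(1+S_n)\ell^2.
\end{equation}
Second, for $A\subset[-n,n]^N$,
\begin{equation}\label{eq:enthull}
\gamma\Ent\{\aco(A),\gamma\}\le C\ell^2\{1+\Rad(A)\}.
\end{equation}
Indeed, if $\aco(A)$ shatters $J$ with margin $\gamma/4$, then
$\gamma|J|/4\le E\sup_{a\in\aco(A)}\sum_{j\in J}\epsilon_ja_j\le\Rad(A)$, the last step by Jensen's inequality.

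The second lemma is a standard relative deviation bound with a margin; see \citet{AnthonyBartlett1999} for results of this kind.

\begin{lemma}\label{lem:rel}
Let $W_1,\ldots,W_N,W_1',\ldots,W_N'$ be independent and identically distributed, let $\mathcal F$ be a fixed bounded class, and let $\gamma>0$. With probability at least $1-n^{-4}$, every $f\in\mathcal F$ satisfies
\[
\#\{i:|f(W_i')|>3\gamma\}\le2\,\#\{i:|f(W_i)|>\gamma\}+4\Ent(\mathcal F,\gamma)+16\ell,
\]
where the entropy is computed on the $2N$ sample points.
\end{lemma}

\begin{proof}
Condition on the unordered pairs $\{W_i,W_i'\}$ and fix a minimal cover. For a center $\tilde f$, let $a_i$ and $a_i'$ indicate that $|\tilde f|>2\gamma$ at $W_i$ and at $W_i'$. The orders within the pairs are independent and uniform. Since $(e^{1/4}+e^{-1/2})/2<1$, we have $E\exp\{\sum_i(a_i'-2a_i)/4\}\le1$. Apply Markov's inequality and a union bound over the centers. If $f$ is within $\gamma$ of $\tilde f$, then $|f|>3\gamma$ implies $|\tilde f|>2\gamma$, which implies $|f|>\gamma$.
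\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:clt}}\label{app:upper}

Fix the law of $(X,Y)$. Pointwise convergence of $h$ gives convergence of the law of the data in total variation and leaves $\theta$ unchanged. It therefore suffices to treat $h\in\cH_0$.

For the analysis, extend $I_1$ to an infinite independent sequence and use its first $3k$ respondents in Step 2. They are independent draws from the respondent distribution and are independent of $I_0$. They all belong to $I_1$ except with probability $e^{-cn}$. All our estimators are bounded, so this modification is harmless.

\subsection*{The pilot is accurate at every scale}

Given the covariates in $I_0$, there are at most $\exp\{2\eta(\gamma)\}$ sets $T$ at scale $\gamma$. By Hoeffding's inequality, the true $h$ violates (\ref{eq:pilot}) for a given set with probability at most $2\exp\{-4\eta(\gamma)\}$. Since $\eta\ge\ell^2$, we have $h\in\cC$ with probability at least $1-n^{-3}$.

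Let $h',h''$ satisfy (\ref{eq:pilot}), and let $a,a'$ be functions chosen in Step 1 that are within $\gamma$ of them on $I_0$. On the corresponding set $T$ we have $h'-h''>\gamma$. Subtracting the two sums in (\ref{eq:pilot}) gives $c\gamma|T|\le2\{2|T|\eta(\gamma)\}^{1/2}$, so $|T|\le C\eta(\gamma)/\gamma^2$. The set $T$ contains every $i$ with $h'(X_i)-h''(X_i)>5\gamma$. Exchanging the two functions, we obtain
\[
\#\{i\in I_0:|h'(X_i)-h''(X_i)|>8\gamma\}\le C\eta(\gamma)/\gamma^2.
\]
Apply Lemma \ref{lem:rel} to $I_0$ and $I_1$, with the class $\cH_0-\cH_0$ at scale $8\gamma$. Its entropy is at most $2\eta(\gamma)$. It follows that there is an event $\Omega$, of probability at least $1-n^{-2}$, on which $h\in\cC$, the $3k$ respondents belong to $I_1$, and
\begin{equation}\label{eq:counts}
\#\{i\in I_1:|h'(X_i)-\hat h(X_i)|>24\gamma\}\le N(\gamma):=\min\{n,C\eta(\gamma)/\gamma^2\}
\end{equation}
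for all $h'\in\cC$ and $\gamma\in\Gamma$. Write $e_i=h'(X_i)-\hat h(X_i)$. Summing (\ref{eq:counts}) over the scales in $\Gamma$ that are at least $\gamma$, and using (\ref{eq:entH}), gives
\begin{equation}\label{eq:tails}
\sum_{i\in I_1}e_i^2\,1\{|e_i|>24\gamma\}\le\frac{CA_n}\gamma,\qquad
\sum_{i\in I_1}|e_i|\,1\{|e_i|>24\gamma\}\le\frac{CA_n}{\gamma^2}.
\end{equation}

\subsection*{The convex hull of $\cD$ is small}

Let $\cK=\aco(\cD)$. In this part all functions are viewed as vectors on the $2k$ points $X_1',\ldots,X_k',Z_1,\ldots,Z_k$. We show that on $\Omega$,
\begin{equation}\label{eq:entK}
\gamma\Ent(\cK,\gamma)\le CB_n/\ell\qquad(\gamma\in\Gamma).
\end{equation}

Fix a minimal $\gamma$-cover of $\cH$ for each $\gamma\in\Gamma$. For $h'\in\cC$, let $e=h'-\hat h$, let $a_\gamma$ be a center within $\gamma$ of $h'$, and define coordinatewise
\[
e_\gamma=\operatorname{sign}(a_\gamma-\hat h)\,(|a_\gamma-\hat h|-25\gamma)_+.
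\]
Each coordinate of $e_\gamma$ lies between zero and that of $e$, and vanishes where $|e|\le24\gamma$. Also $\|e-e_\gamma\|_\infty\le26\gamma$, and $e_\gamma=0$ for $\gamma=1$.

Let $\Phi$ be a coordinatewise map with $\Phi(0)=0$ and Lipschitz constant at most $C$. With $\gamma_*=\min\Gamma\le1/n$,
\[
\Phi(e)=\{\Phi(e)-\Phi(e_{\gamma_*})\}+\sum_{\gamma\in\Gamma,\ \gamma<1}\{\Phi(e_\gamma)-\Phi(e_{2\gamma})\}.
\]
The absolute coordinates of the first term sum to at most $C$. As $h'$ varies, the term at scale $\gamma$ takes at most $\exp\{2\eta(\gamma)\}$ values. It is supported where $|e|>24\gamma$. If its Euclidean norm is always at most $L_\gamma$, the maximal inequality for finitely many Rademacher sums gives
\begin{equation}\label{eq:chain}
\Rad\{\Phi(h'-\hat h):h'\in\cC\}\le C+C\sum_{\gamma\in\Gamma}L_\gamma\,\eta(\gamma)^{1/2}.
\end{equation}

\textit{General classes.} Take $\Phi(e)=F(\hat h+e)-F(\hat h)$. By (\ref{eq:counts}) we may take $L_\gamma=C\gamma N(\gamma)^{1/2}$. Then
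\[
L_\gamma\eta(\gamma)^{1/2}\le C\min[\eta(\gamma),\gamma\{n\eta(\gamma)\}^{1/2}]\le C\ell^2(1+U_n).
\]
Since $|\Gamma|\le C\ell$, we get $\Rad(\cD)\le C\ell^3(1+U_n)$. Now (\ref{eq:enthull}) gives (\ref{eq:entK}).

\textit{Convex classes.} Take $\Phi(e)=F(\hat h+e)-F(\hat h)-F'(\hat h)e$, and let $\mathcal Q=\{\Phi(h'-\hat h):h'\in\cC\}$. By (A2), coordinatewise,
\[
|\Phi(e_\gamma)-\Phi(e_{2\gamma})|\le C\gamma\,|e|\,1\{|e|>24\gamma\}.
\]
By (\ref{eq:tails}) we may take $L_\gamma=C(\gamma A_n)^{1/2}$. By (\ref{eq:entH}), every term of the sum in (\ref{eq:chain}) is then at most $CA_n$. Thus $\Rad(\mathcal Q)\le C\ell A_n$.

Because $\cH$ is convex, $\cH-\cH$ is convex and symmetric. Therefore
\[
\cK\subset F'(\hat h)(\cH-\cH)+\aco(\mathcal Q).
\]
At radius $\gamma/2$, the first set has entropy at most $2\eta(c\gamma)\le CA_n/\gamma$. By (\ref{eq:enthull}), the second has entropy at most $C\ell^3A_n/\gamma$. Adding these bounds proves (\ref{eq:entK}).

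\subsection*{Balance is achievable}

Given $I_0$, the class $\cK$ is fixed. Apply Lemma \ref{lem:rel} to it, with the samples $(Z_i)_{i\le k}$ and $(X_i')_{i\le k}$, at each $\gamma\in\Gamma$. For $0\le x\le1$,
\[
x\le3\gamma_*+\sum_{\gamma\in\Gamma}3\gamma\,1\{x>3\gamma\},\qquad\sum_{\gamma\in\Gamma}\gamma\,1\{x>\gamma\}\le2x.
\]
Together with (\ref{eq:entK}), this shows that with probability at least $1-2n^{-2}$,
\[
\sum_{i\le k}|f(X_i')|\le12\sum_{j\le k}|f(Z_j)|+CB_n\qquad\text{for all }f\in\cK.
\]
On that event, the minimax theorem and $|Y_i'|\le1$ give
\begin{multline*}
\min_{m\in[-12,12]^k}\ \sup_{f\in\cK}\Big\{\sum_iY_i'f(X_i')-\sum_jm_jf(Z_j)\Big\}\\
=\sup_{f\in\cK}\Big\{\sum_iY_i'f(X_i')-12\sum_j|f(Z_j)|\Big\}\le CB_n.
\end{multline*}
Write $V_r=V(Z_1,\ldots,Z_r)$. Since $\cK$ contains $\pm\cD$, we have $V_k\le Cn$ on the same event. The choice $m=0$ shows that $V_k\le n^2$ always. A solution for a shorter list can be padded with zeros, so $V_r$ is nonincreasing in $r$. Hence
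\begin{equation}\label{eq:V}
0\le EV_{2k}\le\cdots\le EV_k\le Cn.
\end{equation}

\subsection*{Insertion carries the balance to the population}

Fix $k<r\le2k$ and write $Z=(Z_1,\ldots,Z_r)$ and $m=m(Z)$. Let $Z_{-j}$ be the list without $Z_j$, and let $m^{(j)}$ be its solution, padded with a zero at position $j$. This vector is feasible for the full list and has objective value $V(Z_{-j})$. The objective is $\|m\|_2^2$ plus a convex function, so
\[
\|m-m^{(j)}\|_2^2\le V(Z_{-j})-V(Z).
\]
By exchangeability,
\begin{equation}\label{eq:stab}
\sum_{j\le r}E\|m-m^{(j)}\|_2^2\le r(EV_{r-1}-EV_r).
\end{equation}

Let $E_j$ denote integration over $Z_j$ alone. For a bounded function $\varphi$ that may depend on $I_0$, define
\[
\xi_j=(1-E_j)\{m_j\varphi(Z_j)\},\qquad\Delta_r(\varphi)=\sum_{j\le r}\xi_j.
\]
For $i\ne j$, put $\xi_i^{(j)}=(1-E_i)\{m_i^{(j)}\varphi(Z_i)\}$. Then $E_i\xi_i=E_i\xi_i^{(j)}=0$, and $\xi_i^{(j)}$ does not depend on $Z_j$. The products $\xi_i\xi_j^{(i)}$, $\xi_i^{(j)}\xi_j$ and $\xi_i^{(j)}\xi_j^{(i)}$ therefore have mean zero, and
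\[
E(\xi_i\xi_j)=E\{(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)})\}.
\]
If $|\varphi|\le t$, then $E\xi_j^2\le144t^2$ and $E(\xi_i-\xi_i^{(j)})^2\le t^2E(m_i-m_i^{(j)})^2$. So (\ref{eq:stab}) yields
\[
E\Delta_r(\varphi)^2\le t^2r\,(144+EV_{r-1}-EV_r).
\]
Average over $r$. The differences telescope, and (\ref{eq:V}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:small}
\frac1k\sum_{r=k+1}^{2k}E|\Delta_r(\varphi)|\le Ct\sqrt n\qquad\text{if }|\varphi|\le t.
\end{equation}
For any bounded $\varphi$ we also have the crude bound
\begin{equation}\label{eq:big}
E|\Delta_r(\varphi)|\le48k\,E\int|\varphi|\,dP_1.
\end{equation}
The centered sum $\Delta'(\varphi)=\sum_{i\le k}Y_i'\varphi(X_i')-k\int\mu\varphi\,dP_1$ has independent terms given $I_0$. So $E|\Delta'(\varphi)|$ obeys the bounds in (\ref{eq:small}) and (\ref{eq:big}) as well.

By (\ref{eq:mhat}), $k\int\hat m g\,dP_1$ is the average over $r$ of $\sum_{j\le r}E_j\{m_jg(Z_j)\}$. Hence
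\begin{equation}\label{eq:decomp}
k\int(\hat m-\mu)g\,dP_1=\Delta'(g)+\frac1k\sum_{r=k+1}^{2k}\{M_r-\Delta_r(g)\},
\end{equation}
where $M_r=\sum_{j\le r}m_j(Z_1,\ldots,Z_r)g(Z_j)-\sum_{i\le k}Y_i'g(X_i')$. When $h\in\cC$ we have $g\in\cD$, so $|M_r|\le B_nV_r/n$. Otherwise $|M_r|\le Cn$. Thus $E|M_r|\le CB_n$.

Put $t=\min\{1,(B_n/\sqrt n)^{1/3}\}$, so that $t\ge n^{-1/6}$. Split $g=g_1+g_2$, with $g_2=g\,1\{|g|>t\}$. Since $|g|\le C|h-\hat h|$, the second bound in (\ref{eq:tails}), at a scale of order $t$, gives
\begin{equation}\label{eq:g2}
k\,E\int|g_2|\,dP_1=E\sum_{j\le k}|g_2(Z_j)|\le\frac{CA_n}{t^2}+k\Pr(\Omega^c)\le\frac{CB_n}{t^2}.
\end{equation}
Here we used $S_n\le U_n$. Both $\Delta_r$ and $\Delta'$ are linear in their argument. Use (\ref{eq:small}) for $g_1$ and (\ref{eq:big}) for $g_2$ in (\ref{eq:decomp}). As $k\ge cn$, (\ref{eq:bias}) gives
\[
E|b|\le\frac Cn\left(t\sqrt n+\frac{B_n}{t^2}\right)\le C\left(\frac{B_n}n+\frac{B_n^{1/3}}{n^{2/3}}\right).
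\]
Given $I_0$ and $I_1$, the summands in (\ref{eq:aipw}) are independent and bounded. Hence $E|\hat\theta-\theta|\le Cn^{-1/2}+E|b|$. Finally, $B_n^{1/3}n^{-2/3}=(B_n/n)^{1/3}(n^{-1/2})^{2/3}\le B_n/n+n^{-1/2}$. This proves Theorem \ref{thm:upper}. \qed

\subsection*{Proof of Theorem \ref{thm:clt}}

Take any sequence of laws in $\cP(\cH)$ with $\var(Y)\ge v$. By Theorem \ref{thm:upper}, $b=o_p(n^{-1/2})$. Also $t\to0$, so (\ref{eq:g2}) gives $E\int g^2dP_1\le t^2+CB_n/(nt^2)\to0$. The law of $X$ has density at most $1/\pi_0$ with respect to $P_1$. Thus, given $I_0$ and $I_1$, the summand in (\ref{eq:aipw}) differs by $o_p(1)$ in mean square from
\[
\hat m(X)+\frac{\delta}{\pi(X)}\{Y-\hat m(X)\}=Y+\left\{\frac\delta{\pi(X)}-1\right\}\{Y-\hat m(X)\}.
\]
By (A1), the two terms on the right are uncorrelated, so this variable has conditional variance at least $v$. The conditional variance $\sigma^2$ of the summand therefore exceeds $v/2$ with probability tending to one. The summands are bounded and conditionally independent. The Berry--Esseen theorem gives $\sqrt{n_2}(\hat\theta-\theta-b)/\sigma\to\mathrm N(0,1)$ in distribution, and $\hat\sigma^2-\sigma^2=o_p(1)$. Slutsky's lemma completes the proof. \qed

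\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct two priors on $\cP(\cH)$, indexed by $\omega=\pm1$, with the following properties. Under prior $\omega$, we have $\omega\theta\ge\Delta$ with probability at least $0.99$. The two marginal laws of the data are within $0.01$ in total variation.

These properties suffice. The sign of an estimator is a test of $\omega$, so its maximum risk is at least $0.48\Delta$. An interval with coverage $0.9$ meets both $[\Delta,\infty)$ and $(-\infty,-\Delta]$ with probability at least $0.77$ under either prior, so its largest expected length is at least $\Delta$.

A constant $X$ and a sign-valued $Y$ with mean $\omega c/\sqrt n$ give $\Delta=c/\sqrt n$. We may therefore assume that $S_n\ge K\sqrt n\,\ell^4$, for a large constant $K$.

\medskip\noindent\textit{Nearly exact shattering.} Choose $\gamma$ with $\gamma d_n(\gamma)\ge S_n/2$. Then $\gamma\ge n^{-1/2}$ and $d_n(\gamma)\ge\sqrt n$. On a shattered set of $d_n(\gamma)$ points, the $2^{d_n(\gamma)}$ shattering functions are pairwise at least $2\gamma$ apart. Lemma \ref{lem:box} provides points $x_0,x_1,\ldots,x_d$ with $cd_n(\gamma)/\ell^2\le d\le n$, and numbers $a_j^\pm=G(u_j^\pm)$ with $a_j^+-a_j^-\ge c\gamma$. For each sign vector $\sigma$ there is $h_\sigma\in\cH$ with
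\begin{equation}\label{eq:near}
|G\{h_\sigma(x_j)\}-a_j^{\sigma_j}|\le Cn^{-3}\qquad(0\le j\le d).
\end{equation}

\medskip\noindent\textit{A measure for the covariate masses.} Let $L=\lceil\ell\rceil$. A polynomial of degree $L$ on $[0,1]$ has derivative bounded by $2L^2$ times its maximum norm, by Markov's polynomial inequality. Hence the uniform distance from the function $t\mapsto t$ to the span of $t^2,\ldots,t^L$ is at least $1/(2L^2)$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$, with $|\nu|$ a probability measure, such that
\begin{equation}\label{eq:nu}
\int t\,d\nu\ge\frac1{2L^2},\qquad\int t^r\,d\nu=0\quad(2\le r\le L).
\end{equation}
Let $s=d\nu/d|\nu|$, which takes the values $\pm1$.

\medskip\noindent\textit{The priors.} For $1\le j\le d$, draw $t_j$ from $|\nu|$ and a uniform sign $\sigma_j$, all independently. Put
\[
\kappa_j(\sigma)=-\sigma\pi_0/a_j^\sigma,\qquad\mu_j=\omega\,s(t_j)\,\kappa_j(\sigma_j).
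\]
Then $|\mu_j|\le1$, and
\begin{equation}\label{eq:kappa}
\sum_{\sigma=\pm1}\kappa_j(\sigma)a_j^\sigma=0,\qquad\sum_{\sigma=\pm1}\kappa_j(\sigma)\ge c\gamma.
\end{equation}
Set $t_0=2n$, $\sigma_0=1$ and $\mu_0=0$. Let $\Pr(X=x_j)$ be proportional to $t_j$, let $Y$ be a sign with mean $\mu_j$ given $X=x_j$, and let $h=h_\sigma$. This law belongs to $\cP(\cH)$.

We have $\theta=\sum_jt_j\mu_j/\sum_jt_j$, and the denominator lies in $[2n,3n]$. By (\ref{eq:nu}) and (\ref{eq:kappa}), the variable $\omega\sum_jt_j\mu_j$ has mean at least $cd\gamma/L^2\ge cS_n/\ell^4$. Its variance is at most $n$. If $K$ is large, Chebyshev's inequality shows that $\omega\theta\ge cS_n/(n\ell^4)$ with probability at least $0.99$.

\medskip\noindent\textit{The data do not distinguish the priors.} Consider the experiment in which the number of units at $x_j$ is Poisson with mean $t_j$, independently over $j$. The total is at least $n$ except with probability $e^{-cn}$. When it is, the first $n$ units in a random order form an independent sample from the law above. It thus suffices to compare the priors in the Poisson experiment.

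By (\ref{eq:near}), replacing each response probability by $a_j^{\sigma_j}$ changes each law by at most $Cn^{-2}$ in total variation. After this replacement, the data at different points are independent under each prior. The law of the data at $x_0$ does not depend on $\omega$.

Fix $j\ge1$. Let $Q_N^\pm$ be the law of the observations on $N$ units at $x_j$ when $\mu_j=\pm\kappa_j(\sigma_j)$, averaged over $\sigma_j$. On the event that there are $N$ units, the difference between the laws under the two priors is
\[
\left\{\int\frac{e^{-t}t^N}{N!}\,d\nu(t)\right\}(Q_N^+-Q_N^-).
\]
This vanishes for $N=0$. It also vanishes for $N=1$, by the first identity in (\ref{eq:kappa}). For $N\ge2$, expand $e^{-t}$ and use (\ref{eq:nu}). The total variation distance at $x_j$ is at most
\[
\sum_{N\ge2}\ \sum_{i:\,N+i>L}\frac1{N!\,i!}\le\sum_{r>L}\frac{2^r}{r!}\le n^{-2}
\]
for large $n$. Summing over $j$, the two marginal laws are within $C/n$. So we may take $\Delta=cS_n/(n\ell^4)$. \qed

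\section{Proofs of Corollary \ref{cor:fixed} and Theorem \ref{thm:gap}}\label{app:rest}

\subsection*{Proof of Corollary \ref{cor:fixed}}

Here constants may depend on $\cH$ and on the exponents. If $q<q'<\infty$, then $d(\gamma)\le C\gamma^{-q'}$ on $(0,1]$. Maximizing over $\gamma$ gives $U_n\le Cn^{q'/(2+q')}$ if $q'<2$, and $U_n\le Cn^{1-1/q'}$ if $q'\ge2$. By Theorem \ref{thm:upper} and (\ref{eq:SU}), the exponent is at least $\min(1/2,1/q)$, and $B_n=o(\sqrt n)$ when $q<2$.

By Theorem \ref{thm:lower}, the exponent is at most $1/2$. If $0<q''<q$, there are arbitrarily small $\gamma$ with $d(\gamma)\ge\gamma^{-q''}$. For $n=\lfloor\gamma^{-q''}\rfloor$ we then have $S_n/n\ge\gamma\ge cn^{-1/q''}$. Theorem \ref{thm:lower} shows that the exponent is at most $1/q''$. \qed

\subsection*{Proof of Theorem \ref{thm:gap}}

The class has $2^D$ members, so $d(\gamma)\le D$. There are $D$ points whose coordinates list all sign patterns. Hence $d(\gamma)=D$ for $\gamma\le\gamma_0$. Also $d(\gamma)=0$ for $\gamma>\gamma_0$. Thus $S_n=\gamma_0D$ and $S_n/n=\gamma_0^3/c_0^2$.

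Let $X$ be uniform on $\cX$, with coordinates $X^{(1)},\ldots,X^{(p)}$. Draw $j$ uniformly and set $\pi(X)=G(\gamma_0X^{(j)})$. Let $Y$ be a sign with conditional mean $\omega\pi_0\gamma_0X^{(j)}/\pi(X)$. Then
\[
-\omega\theta=\frac{\pi_0\gamma_0}2\left\{\frac1{G(-\gamma_0)}-\frac1{G(\gamma_0)}\right\}\ge c\gamma_0^2.
\]
Take as a reference the law under which $X$, $Y$ and $\delta$ are independent, $X$ and $Y$ are uniform, and $\delta$ has mean $\{G(\gamma_0)+G(-\gamma_0)\}/2$. The likelihood ratio of one observation is $1+X^{(j)}\zeta$, where $\zeta$ is a function of $(\delta,\delta Y)$ with $|\zeta|\le C\gamma_0$. The product of the ratios for two indices has reference mean $1$ if the indices differ, and at most $1+C\gamma_0^2$ if they agree.

For each $\omega$, the chi-square divergence of the mixture from the reference is therefore at most $2^{-D}\exp(Cc_0^2D)$. This is at most $2^{-D/2}$ when $c_0$ is small. If $D_0$ is large, the two mixtures are within $0.01$ in total variation. The testing argument of Appendix \ref{app:lower} gives $R_n(\cH)\ge c\gamma_0^2\ge c(S_n/n)^{2/3}$. \qed

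\end{document}
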